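# Which Tail-Quantile Guarantees Can a Multi-class Queue Meet? The Exact Exponent Region for Two Reliability Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percentile service-level agreement gives each class of jobs a deadline and a small permitted violation probability. We ask which agreements a single server can meet under some scheduler. We assume independent Poisson arrivals and light-tailed service times known on arrival, and we let deadlines and negative log-probabilities grow in proportion. For any number of classes and at most two distinct probability levels, we determine the attainable region exactly, as a polynomial number of explicit linear inequalities. The region is attained by a scheduler that tracks a likelihood ratio of the arrivals, and it can be made non-preemptive when service times are bounded. Every scheduler with fixed parameters, including largest weighted delay first, can need deadlines that are longer by an arbitrarily large factor. For any number of levels our condition remains necessary, and an example shows that it is not sufficient for three.

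## 1 INTRODUCTION

When a switch or a server is shared by $K$ classes of jobs, a service-level agreement (SLA) asks that

$$P(\text{response time of class }k>\gamma_k)\le 1-p_k,\qquad k=1,\dots,K .$$

For instance, ordinary traffic may be promised $p_k=0.999$ and critical traffic $p_k=0.99999$. Guang et al. (2022) use importance sampling to estimate the deadlines $\gamma_k$ that non-preemptive priority delivers, and they propose weighted fair queueing (WFQ) and deficit round robin (DRR) as the next protocols to study. Evaluating protocols one at a time leaves open the provider's underlying question: which agreements can be met by any scheduler at all?

We study this question for $\gamma_k=nt_k$ and $1-p_k=e^{-nc_k+o(n)}$ as $n\to\infty$. The model is a multi-class M/G/1 queue with light-tailed service times that are known on arrival. Classes with the same exponent $c_k$ form a *tier*. Our results are as follows.

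- For at most two tiers, with any number of classes and any deadlines, the attainable agreements are described exactly by at most $(K+1)^3$ linear inequalities (Theorem 1). Algorithm 1 attains all of them. It is preemptive in general and has a non-preemptive version for bounded service times.
- No scheduler with fixed parameters achieves this in general. With two classes, the loss in deadline can approach the factor $c_2/c_1$ (Corollary 2).
- For any number of tiers, attainability is equivalent to a deterministic scheduling condition (Proposition 1). Our explicit condition is then still necessary, but it is not sufficient for three tiers (Proposition 2).

The closest earlier work is Stolyar and Ramanan (2001), extended to networks by Stolyar (2003). They prove that largest weighted delay first (LWDF) maximizes the smallest weighted decay rate of the delay tails. Our one-tier case is essentially their problem, and we claim no novelty for it. A decay rate, however, sees only the ratio $c_k/t_k$, and it constrains class $k$ at every level of rarity. An SLA constrains it at one level only. A scheduler built for the agreement may therefore stop protecting class $k$ once the traffic has become rarer than $1-p_k$. The difficulty is that it cannot know in advance whether this will happen. To our knowledge the resulting region has not been determined, even for two classes. Other work treats a given protocol (Zhang 1998; Bertsimas et al. 1999), heavy traffic (Van Mieghem 2003), or the tail constant of a fixed scheduler (Yu and Scully 2024).

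Several of our ingredients have precedents. Kulkarni et al. (1995) shed loss-tolerant traffic at thresholds in a shared buffer. Abandoning less critical work after an overload is the idea of mixed-criticality scheduling (Vestal 2007; Baruah et al. 2012), studied with sizes revealed on arrival by Agrawal et al. (2019). Our reserves resemble the zero-slack rule of de Niz et al. (2009) and the demand bounds for earliest deadline first (EDF) in Georgiadis et al. (1997). The main new step is Lemma 2. It shows that, with two tiers, having to prepare for many possible futures at once imposes no constraint beyond those from single sample paths.

**Organization:** Section 2 defines the model and the condition that describes the region. Section 3 builds the scheduler, and Section 4 proves the main theorem. Section 5 gives the comparison with fixed schedulers and the three-tier example.

## 2 PROBLEM SETTING

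A server of unit speed starts empty. Class-$k$ jobs arrive as a Poisson process of rate $\lambda_k>0$ and have i.i.d. service times distributed as $B_k>0$. All of these are independent. We put $\rho_k=\lambda_kE[B_k]$ and assume $\sum_k\rho_k<1$. By *light-tailed* we mean that, for some $\bar\theta_k\in(0,\infty]$, the function

$$\Lambda_k(\theta)=\lambda_k\left(E[e^{\theta B_k}]-1\right)$$

is finite on $[0,\bar\theta_k)$ and tends to infinity as $\theta\uparrow\bar\theta_k$. Bounded, exponential and phase-type service times qualify.

A **scheduler** is any non-anticipating rule for allocating the server. It knows the model and learns each service time on arrival. It may randomize, idle, and preempt with resumption. Its violation probability for class $k$ is

$$V_k(\gamma)=\limsup_{s\to\infty}\frac{1}{\lambda_ks}\,E\left[\#\{\text{class-}k\text{ jobs arriving in }[0,s]\text{ with response time}>\gamma\}\right].$$

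For a regenerative scheduler with finite mean cycle length, this is the steady-state tail probability.

A **contract** is a pair $(t,c)$ of vectors in $(0,\infty)^K$. It is **attainable** if there are schedulers, indexed by real $n>0$, whose violation probabilities satisfy

$$\limsup_{n\to\infty}\frac1n\log V^{(n)}_k(nt_k)\le -c_k,\qquad k=1,\dots,K. \tag{1}$$

To describe the attainable contracts, let

$$G_k(u)=u\Lambda_k(1/u),\quad G_k(0)=\infty,\qquad I_k(a)=\sup_{\theta\ge0}\{\theta a-\Lambda_k(\theta)\}.$$

For a vector $a$, write $I(a)=\sum_kI_k(a_k)$. The function $G_k$ is the effective bandwidth of class $k$ (Kelly 1996). It is continuous from $[0,\infty)$ to $(\rho_k,\infty]$, strictly decreasing where finite, and tends to $\rho_k$ as $u\to\infty$. The function $I_k$ is finite and continuous, vanishes on $[0,\rho_k]$, and then increases strictly to infinity. By definition,

$$a\le G_k(u)+uI_k(a), \tag{2}$$

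with equality if $G_k(u)<\infty$ and $a=\Lambda_k'(1/u)$.

For $r\in[0,\infty)^K$ define

$$U(r)=\sup\Big\{u>0:\ \sum_k\min\{G_k(u),r_k\}\ge1\Big\},\qquad \sup\emptyset=0 .$$

The function $U$ is finite and non-decreasing in $r$, and the supremum is attained when it is positive.

Let $\kappa_1<\dots<\kappa_m$ be the distinct values of the $c_k$, and let $\kappa_0=0$. Class $k$ is in tier $i(k)$ if $c_k=\kappa_{i(k)}$. Let $r^{[i]}$ be $r$ with the coordinates of all tiers below $i$ set to zero. Our condition is

$$\sum_{i=1}^m(\kappa_i-\kappa_{i-1})\,U(r^{[i]})\le r\cdot t\qquad\text{for all }r\in[0,\infty)^K. \tag{R}$$

Informally, the left side is the excess work that rare arrivals can create as the tiers are abandoned one after another. The right side is the work that the deadlines allow to wait. The condition is preserved if $(t,c)$ is multiplied by a positive constant or if $t$ is increased.

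When $m\le2$, we write $L$ for the set of classes in tier 1 and $H$ for the rest. If $m=1$, then $H=\emptyset$ and we set $\kappa_2=\kappa_1$ and $r^{[2]}=0$. With $\Delta=\kappa_2-\kappa_1$, condition (R) reads $\kappa_1U(r)+\Delta U(r^{[2]})\le r\cdot t$.

## 3 SCHEDULER DESIGN

The scheduler has three components. A counter measures how unlikely the current regenerative cycle has been (Section 3.1). Forests represent the futures that the contract still covers (Section 3.2). From these forests we compute how much service each tier must receive now (Section 3.3).

### 3.1 Regenerative Cycles and the Likelihood Counter

Divide time into slots of length $h$ and measure work in units of $h$. Work arriving during a slot is *released* at the start of the next one. The vectors $a=(a_1,\dots,a_K)$ of released work are i.i.d. A *cycle* ends with the first slot after which no released work remains. Let $\tau$ be its number of slots.

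The **counter** $C$ is the sum of $I(a)$ over the vectors released so far in the cycle. Thus $hC$ is the largest log-likelihood ratio that slot-by-slot upward exponential tilting can assign to the observed arrivals.

A *slotted rule* allocates each slot as a function of the vectors released so far in the cycle. It serves each class first-come first-served (FCFS) and never idles while released work remains. Work released in slot $j$ *meets slot deadline $d$* if it is finished by the end of slot $j+d$.

Fix a small $\theta_0>0$ for which $\eta:=\theta_0-\sum_k\Lambda_k(\theta_0)>0$.

**Lemma 1.** *Let $(t,c)$ be a contract with any number of tiers, and let $s_N=\lceil N\kappa_m/\eta\rceil$. Suppose that for each integer $N\ge1$ some slotted rule has the following property: for every $k$, class $k$ meets slot deadline $\lceil Nt_k\rceil$ in every cycle with $\tau\le s_N$ and final counter at most $Nc_k-1$. Then $(t,c)$ is attainable. If service times are bounded, it is attainable without preemption.*

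*Proof.* Fix $N$ with $N\kappa_1>1$ and let $h\to\infty$. If $\tau>s$, then more than $s$ units are released in the first $s$ slots. Chernoff's bound gives $P(\tau>s)\le e^{-hs\eta}$. It also gives $P(hI_k(a_k)\ge x)\le e^{-x}$. Hence $h$ times the sum of $I(a)$ over $s_N$ slots is stochastically dominated by a sum of $Ks_N$ independent unit exponentials.

Let $\mathcal E_k$ be the event that class $k$ misses its slot deadline in a given cycle. The two bounds yield

$$P(\mathcal E_k)\le \exp\{-h(Nc_k-1)+o(h)\}.$$

Let $J_j$ be the number of jobs released in slot $j$, and let $J=\sum_jJ_j1_{\{\tau\ge j\}}$. Since $J_j$ is Poisson and independent of $\{\tau\ge j\}$, for every $q>1$ we have

$$\|J\|_q\le\|J_1\|_q\sum_jP(\tau\ge j)^{1/q}=O(h).$$

A class-$k$ job that meets its slot deadline has response time at most $(\lceil Nt_k\rceil+2)h$. By the renewal reward theorem and Hölder's inequality,

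$$V_k\big((Nt_k+3)h\big)\le\frac{E[J1_{\mathcal E_k}]}{\lambda_khE[\tau]}=O(1)\,P(\mathcal E_k)^{1-1/q}.$$

Take $h=n/(N+4/\min_lt_l)$, so that $(Nt_k+4)h\le nt_k$. As $q$ is arbitrary, the left side of (1) is at most $-(Nc_k-1)/(N+4/\min_lt_l)$. Letting $N$ grow slowly enough with $n$ proves (1).

Now suppose that service times are at most $b$. We emulate the preemptive rule, in the spirit of Parekh and Gallager (1993). Run it virtually, and when a job finishes there, put the job in a non-preemptive FCFS queue at the real server. At most $K$ jobs are partly served in the virtual system at any time. So at most $s+Kb$ work joins the real queue in any interval of length $s$, and each job is delayed by at most $Kb$ more. This is less than the spare slot $h$ for large $n$. ∎

### 3.2 Forests of Possible Futures

In the rest of Section 3, the contract has at most two tiers, has integer $t_k$, and satisfies (R).

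Let $0\le C\le\kappa_2$. A **$C$-forest** $\Phi$ is a finite rooted forest, possibly empty, with labels $a(v)\in[0,\infty)^K$ such that

$$C(v):=C+\sum_{w\preceq v}I(a(w))\le\kappa_2\qquad\text{for every node }v.$$

Here $w\preceq v$ means that $w$ is $v$ or an ancestor of $v$. A node represents a future slot, and branches represent alternative futures. Different branches may carry identical labels.

Put $\Phi_H=\Phi$ and $\Phi_L=\{v:C(v)\le\kappa_1\}$. These are the nodes at which each tier is still protected. Both sets are closed under taking ancestors. For $X\in\{L,H\}$, let $d_X(\Phi)$ be the largest number of nodes on a descending path in $\Phi_X$. For $v\in\Phi_X$, let $\operatorname{ht}_X(v)$ be the largest number of nodes that follow $v$ on such a path. The **excess** of $\Phi$ is

$$e(\Phi)=\sum_{X\in\{L,H\}}\ \sum_{v\in\Phi_X}\ \sum_{k\in X}a_k(v)1_{\{\operatorname{ht}_X(v)\ge t_k\}}-|\Phi| .$$

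It is the work that falls due, while still protected, on at least one branch, minus the total number of slots.

**Lemma 2.** *Every $C$-forest satisfies $e(\Phi)\le0$.*

*Proof.* We apply (2) with a separate multiplier at each node, chosen by a fixed point argument.

*Step 1: paths.* Link each non-leaf node of $\Phi_X$ to one of its children in $\Phi_X$ with the largest $\operatorname{ht}_X$. This partitions $\Phi_X$ into descending paths, which we call $X$-paths. Each $v\in\Phi_X$ is followed by exactly $\operatorname{ht}_X(v)$ nodes on its $X$-path. We regard an $L$-path and an $H$-path as distinct even when their nodes coincide.

For an $X$-path $P$ and $k\in X$, let $P_k$ be $P$ without its last $t_k$ nodes. It is empty if $|P|\le t_k$. The label $a_k(v)$ of a node $v\in P$ is counted in $e(\Phi)$ exactly when $v\in P_k$.

*Step 2: multipliers.* Choose $M$ with $\sum_kG_k(M)<1$. Given weights $\mu\in[0,M]^\Phi$, put $u(v)=\sum_{w\succeq v}\mu(w)$. Then $u$ is non-increasing along descending paths.

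For an $X$-path $P$, define a vector $r^P$ as follows. If $k\in X$ and $P_k$ is non-empty with last node $w$, then $r^P_k=G_k(u(w))$. Otherwise $r^P_k=0$. Put

$$r(v)=\sum_{P\ni v}r^P,\qquad \phi(v)=\sum_k\min\{G_k(u(v)),r_k(v)\}.$$

Consider the map that replaces each $\mu(v)$ by the point of $[0,M]$ nearest to $\mu(v)+\min\{\phi(v),2\}-1$. It is continuous, so it has a fixed point by Brouwer's theorem. Fix such a $\mu$. We cannot have $\mu(v)=M$, because then $\phi(v)<1$ and the map would decrease $\mu(v)$. Therefore

$$\phi(v)\le1\ \text{ for all }v,\qquad \phi(v)=1\ \text{ if }\mu(v)>0. \tag{3}$$

Applying (3) at the last node of $P_k$ shows that $r^P_k\le1$. In particular, all the vectors $r^P$ are finite.

*Step 3: bounding the work.* Let $P$ be an $X$-path and $k\in X$. The value $G_k(u(v))$ is at most $r_k^P$ on $P_k$ and at least $r^P_k$ on the rest of $P$. Hence

$$\sum_{v\in P_k}G_k(u(v))=\sum_{v\in P}\min\{G_k(u(v)),r_k^P\}-t_kr_k^P .$$

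Both sides vanish if $P_k$ is empty. Apply (2) with $u=u(v)$ to each counted label, and sum over paths and classes. This gives

$$e(\Phi)\le\sum_vu(v)I(a(v))+\sum_v(\phi(v)-1)-\sum_Pr^P\cdot t. \tag{4}$$

The middle sum is non-positive by (3). For the first sum, exchanging the order of summation gives

$$\sum_vu(v)I(a(v))\le\sum_w\mu(w)C(w)\le\kappa_1\sum_{w\in\Phi}\mu(w)+\Delta\sum_{w\notin\Phi_L}\mu(w). \tag{5}$$

*Step 4: using (R).* Let $Z$ be the set of $\preceq$-minimal nodes of $\{\mu>0\}$, and let $Z'$ be the set of minimal nodes of $\{\mu>0\}\setminus\Phi_L$. Since $\Phi\setminus\Phi_L$ is closed under taking descendants, the right side of (5) equals

$$\kappa_1\sum_{z\in Z}u(z)+\Delta\sum_{z\in Z'}u(z).$$

At each $z\in Z\cup Z'$ we have $\phi(z)=1$, so $u(z)\le U(r(z))$.

A descending path contains at most one node of $Z$ and at most one node of $Z'$. For an $H$-path $P$, put $\hat r^P=r(z)$ if $P$ contains a node $z\in Z$, and $\hat r^P=r^P$ otherwise. In both cases $(\hat r^P)^{[2]}=r^P$. A node $z\in P\cap Z'$ lies on no $L$-path, so $r(z)=r^P$. The $H$-paths partition $\Phi$, and therefore the right side of (5) is at most

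$$\sum_{H\text{-paths }P}\Big[\kappa_1U(\hat r^P)+\Delta U\big((\hat r^P)^{[2]}\big)\Big]\le\sum_{H\text{-paths }P}\hat r^P\cdot t\le\sum_{\text{all paths }P}r^P\cdot t .$$

The first inequality is (R). The second holds because each $L$-path contains at most one node of $Z$, so it contributes to at most one $\hat r^P$. Substituting into (4) gives $e(\Phi)\le0$. ∎

### 3.3 From Forests to Reserves

For $0\le j\le\max_kt_k$, define

$$\beta_X(j,C)=\inf\{-e(\Phi):\ \Phi\text{ is a }C\text{-forest with }d_X(\Phi)\ge j\},\qquad\inf\emptyset=\infty. \tag{6}$$

This is non-negative by Lemma 2. It is non-decreasing in $C$, and hence measurable, because lowering $C$ admits more forests and can only enlarge $\Phi_L$.

Consider a slot just after its work has been released, and let $C\le\kappa_2$ be the updated counter. Class $k$ has slot deadline $t_k$. Let $y_X(j)$ be the unfinished released work of tier $X$ that is due at most $j$ slots after the end of this slot. By convention, $y_L\equiv0$ if $C>\kappa_1$. The **reserve** of tier $X$ is

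$$\sigma_X=\max_j\{y_X(j)-\beta_X(j,C)\}=\sup_{C\text{-forests }\Phi}\{y_X(d_X(\Phi))+e(\Phi)\}. \tag{7}$$

The two expressions agree because $y_X$ is non-decreasing, and is constant from $\max_kt_k$ on. The empty forest shows that $\sigma_X\ge0$. By Lemma 2, $\sigma_X$ does not exceed the available work of tier $X$.

> **Algorithm 1: Two-Tier SLA Scheduler**
>
> **Input:** slot length $h$, integer deadlines $t_k$, levels $\kappa_1\le\kappa_2$, and the tables (6). Start with $C=0$. In each slot:
>
> 1. **Counter.** Release the work $a$ that arrived in the previous slot, and add $I(a)$ to $C$.
> 2. **Reserves.** If $C\le\kappa_2$, compute $\sigma_L$ and $\sigma_H$ from (7). Otherwise set both to zero.
> 3. **Service.** Give $\sigma_X$ units of service to tier $X$. Give the rest of the slot to any remaining released work, tier $H$ first. Within each tier use EDF, breaking ties by arrival time.
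> 4. **Regeneration.** If no released work remains, reset $C$ to zero.

**Lemma 3.** *Under Algorithm 1, $\sigma_L+\sigma_H\le1$ in every slot. Class $k$ meets slot deadline $t_k$ in every cycle whose final counter is at most $c_k$.*

*Proof.* At the end of a slot with counter $C\le\kappa_2$, let $x_X(j)$ be the unfinished released work of tier $X$ that is due at most $j$ slots later. Again set $x_L\equiv0$ if $C>\kappa_1$. We show by induction that

$$x_L(d_L(\Phi))+x_H(d_H(\Phi))+e(\Phi)\le0\qquad\text{for every }C\text{-forest }\Phi. \tag{8}$$

For the empty forest, (8) says that no protected work has missed its deadline, which gives the second claim. At the start of a cycle, (8) is Lemma 2.

Assume (8), let $a$ be released, and suppose that $C'=C+I(a)\le\kappa_2$. For each tier that is still protected,

$$y_X(j)=x_X(j+1)+\sum_{k\in X:\,t_k\le j}a_k .$$

Take a $C'$-forest $\Phi$ and attach its roots to a new root labelled $a$. The result is a $C$-forest. For each protected tier, the new root has $\operatorname{ht}_X=d_X(\Phi)$, and $d_X$ increases by one. So (8) gives

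$$y_L(d_L(\Phi))+y_H(d_H(\Phi))+e(\Phi)\le1. \tag{9}$$

Apply (9) to the disjoint union of two $C'$-forests $\Phi$ and $\Psi$. The excesses add, and each $d_X$ is the larger of its two values. Thus

$$\big[y_L(d_L(\Phi))+e(\Phi)\big]+\big[y_H(d_H(\Psi))+e(\Psi)\big]\le1 .$$

Taking suprema proves $\sigma_L+\sigma_H\le1$.

Let $s_X\ge\sigma_X$ be the service that tier $X$ receives. By EDF, the new state is $x'_X(j)=(y_X(j)-s_X)^+$. Fix a $C'$-forest $\Phi$ and consider the two terms $x'_X(d_X(\Phi))$.

- If both vanish, (8) follows from Lemma 2.
- If only the term of tier $X$ is positive, (8) follows from $s_X\ge\sigma_X$ and (7).
- If both are positive, the server did not idle. Then $s_L+s_H=1$, and (8) follows from (9).

This completes the induction. ∎

**Remark 1.** The forests are not needed at run time. They enter only through the two tables (6), each of which has two arguments whatever the number of classes.

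## 4 THE ATTAINABLE REGION

We now show that no scheduler can do better. We first reduce attainability to a deterministic condition, for any number of tiers. We then construct the sample paths that force (R).

### 4.1 Reduction by Change of Measure

A **scenario** is a step function $a:[0,T]\to\prod_k[\rho_k,\infty)$. Its cumulative work and cost are

$$A_k(s)=\int_0^sa_k(z)\,dz,\qquad C(s)=\int_0^sI(a(z))\,dz,$$

with $A_k(s)=0$ for $s<0$. Consider a family of scenarios on a common interval $[0,T]$. A **causal schedule** assigns to each scenario non-decreasing functions $D_1,\dots,D_K$ such that:

- **(S1)** $0\le D_k\le A_k$, and $\sum_k[D_k(s')-D_k(s)]\le s'-s$ for $s\le s'$.
- **(S2)** $D_k(s)\ge A_k(s-t_k)$ whenever $C(s)<c_k$.
- **(S3)** Scenarios that agree on $[0,s]$ receive the same functions on $[0,s]$.

**Proposition 1.** *A contract with any number of tiers is attainable if and only if every finite family of scenarios has a causal schedule.*

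*Proof.* Suppose (1) holds, and fix a finite family of scenarios on $[0,T]$. Call a class-$k$ job *late* if its response time exceeds $nt_k$. Cut time into windows of length $nT$. Let $\pi_k(j)$ be the probability that some class-$k$ job arriving in window $j$ is late, and put

$$\delta_k=\lambda_knT\,V_k^{(n)}(nt_k)+e^{-nc_k}.$$

The averages of $\sum_k\pi_k(j)/\delta_k$ over the first windows have upper limit less than $K$. So in some window, $\pi_k(j)\le K\delta_k\le e^{-nc_k+o(n)}$ for all $k$. Move the time origin to the start of that window.

For each scenario, choose $\theta_k(s)\ge0$ with $\Lambda_k'(\theta_k(s))=a_k(s)$. Let $Q_n$ be the law under which the class-$k$ input is exponentially tilted by $\theta_k(s)$ at time $ns$. The earlier history and the scheduler's randomization keep their original law. Let $\mathcal F_{ns}$ contain the input up to time $ns$ and that randomization.

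By the law of large numbers under $Q_n$, the class-$k$ work arriving in $[0,ns]$, divided by $n$, tends to $A_k(s)$ in probability. Likewise, $n^{-1}\log(dQ_n/dP)$ on $\mathcal F_{ns}$ tends to

$$\sum_k\int_0^s\big[\theta_k(z)a_k(z)-\Lambda_k(\theta_k(z))\big]dz=C(s).$$

Thus, for every $\varepsilon>0$ and events $\mathcal E\in\mathcal F_{ns}$,

$$Q_n(\mathcal E)\le e^{n(C(s)+\varepsilon)}P(\mathcal E)+o(1).$$

The event that some class-$k$ job arriving in $[0,n(s-t_k)]$ is late belongs to $\mathcal F_{ns}$. If $C(s)<c_k$, its $Q_n$-probability therefore tends to zero.

Let $nD^n_k(s)$ be the $Q_n$-expected service given by time $ns$ to class-$k$ jobs that arrive in the window. The functions $D_k^n$ are 1-Lipschitz, so they converge along a subsequence for all scenarios in the family. The limits satisfy (S1) and (S2) by bounded convergence and the statements above. They satisfy (S3) because scenarios that agree on $[0,s]$ induce the same law on $\mathcal F_{ns}$.

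Conversely, suppose that causal schedules exist. By rescaling time, they also exist for the contract with deadlines $\lceil Nt_k\rceil$ and exponents $Nc_k$. For each $k$, choose a finite grid in $[\rho_k,\infty)$ such that every $a$ with $I_k(a)\le N\kappa_m$ can be rounded up to the grid while increasing $I_k$ by at most $1/(2Ks_N)$. Take a causal schedule for all scenarios on $[0,s_N]$ that have constant grid values on unit intervals.

In slot $j$ of a cycle, round the released vector up and offer class $k$ the capacity $D_k(j)-D_k(j-1)$. By (S3), this depends only on the vectors released so far. Give unused capacity to the remaining released work in FCFS order. If rounding fails or $j>s_N$, use FCFS for the rest of the cycle.

Consider a cycle with $\tau\le s_N$ and final counter at most $Nc_k-1$. Its rounded cost is below $Nc_k$. Let $j'=j+\lceil Nt_k\rceil$. If $j'\ge\tau$, the work released in slot $j$ is finished by the end of slot $j'$. Otherwise, (S1) and (S2) give

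$$D_k(j')-D_k(i)\ge A_k(j)-A_k(i)\qquad\text{for every }0\le i<j.$$

So the capacity offered in slots $i+1,\dots,j'$ covers the class-$k$ work released in slots $i+1,\dots,j$. Take the last $i<j$ after which class $k$ had no unfinished released work. This shows that the slot deadline is met, and Lemma 1 applies. ∎

**Lemma 4.** *For every contract and every $r\in[0,\infty)^K$, there are times $0\le T_1\le\dots\le T_m$ and a scenario with $C(T_i)\le\kappa_i$ for all $i$ such that*

$$\sum_kA_k(T_{i(k)}-t_k)-T_m\ \ge\ \sum_{i=1}^m(\kappa_i-\kappa_{i-1})U(r^{[i]})-r\cdot t. \tag{10}$$

*Proof.* The numbers $u_i=U(r^{[i]})$ are non-increasing in $i$. Let $m'$ be the number of positive ones. If $m'=0$, take all $T_i=0$.

Otherwise, for $i\le m'$, put $x_{ki}=\min\{G_k(u_i),r_k\}$. Choose $u\ge u_i$ with $x_{ki}\le G_k(u)<\infty$, and set $a_{ki}=\Lambda_k'(1/u)$. Then $I_k(a_{ki})>0$, and the equality case of (2) gives

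$$a_{ki}\ge x_{ki}+u_iI_k(a_{ki}). \tag{11}$$

Take consecutive phases of lengths $\ell_1,\dots,\ell_{m'}$, and put $T_i=\ell_1+\dots+\ell_{\min(i,m')}$. Until time $(T_{i(k)}-t_k)^+$, let class $k$ arrive at rate $a_{ki}$ during phase $i$. Afterwards let it arrive at rate $\rho_k$.

The cost $\psi_i(\ell)$ incurred in phase $i$ is continuous in $\ell$ and vanishes when $\ell_i=0$. It is at least $(\ell_i-t_k)I_k(a_{ki})$ for any class $k$ of the top tier. The Poincaré–Miranda theorem (Kulpa 1997) states that a continuous map from $[0,M]^{m'}$ to $\mathbb R^{m'}$ has a zero if, for each $i$, its $i$-th coordinate is non-positive on the face $\ell_i=0$ and non-negative on the face $\ell_i=M$. For large $M$, it yields lengths with $\psi_i=\kappa_i-\kappa_{i-1}$ for all $i\le m'$. Hence $C(T_i)\le\kappa_i$.

Integrate (11) up to time $(T_{i(k)}-t_k)^+$ and sum over $k$. Extending the integral of $x_{ki}$ to time $T_{i(k)}$ adds at most $r_kt_k$. Therefore

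$$\sum_kA_k(T_{i(k)}-t_k)\ge\sum_{i\le m'}u_i\psi_i+\sum_{i\le m'}\ell_i\sum_{k:\,i(k)\ge i}x_{ki}-r\cdot t .$$

Each inner sum is at least 1 by the definition of $u_i$, and (10) follows. ∎

### 4.2 The Main Theorem

For a non-empty set $S$ of classes, let $u_S$ be the unique solution of $\sum_{k\in S}G_k(u)=1$. When $m\le2$ and $\emptyset\ne F\subseteq S\cap H$, let $u_{S,F}$ be the unique solution of

$$\sum_{k\in F}G_k(u)+\sum_{k\in(S\cap H)\setminus F}G_k(u_S)=1 .$$

Put $u_{S,\emptyset}=0$, and note that $u_{S,F}\le u_S$. A *prefix* of a tier $X$ is a set of the form $\{k\in X:t_k<s\}$.

**Theorem 1.** *In the model of Section 2, every attainable contract satisfies (R). For a contract with at most two tiers, the following are equivalent.*

1. *The contract is attainable.*
2. *Condition (R) holds.*
3. *For every non-empty $S$ and every $F\subseteq S\cap H$ such that $S\cap L$, $S\cap H$ and $F$ are prefixes of their tiers,*

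$$\kappa_1u_S+(\kappa_2-\kappa_1)u_{S,F}\ \le\ \sum_{k\in S\setminus F}t_kG_k(u_S)+\sum_{k\in F}t_kG_k(u_{S,F}). \tag{12}$$

*When these hold, the contract is attained by Algorithm 1, scaled as in Lemma 1. If service times are bounded, it is also attained without preemption.*

*Proof.* *Attainability implies (R).* Apply Lemma 4 to the contract $(t,(1-\varepsilon)c)$. The resulting scenario has $C(T_{i(k)})<c_k$ for all $k$. By Proposition 1,

$$\sum_kA_k(T_{i(k)}-t_k)\le\sum_kD_k(T_{i(k)})\le T_m .$$

So the right side of (10) for the contract $(t,(1-\varepsilon)c)$ is non-positive. Let $\varepsilon\downarrow0$.

*(R) implies attainability for $m\le2$.* The contract with deadlines $\lceil Nt_k\rceil$ and exponents $Nc_k$ also satisfies (R). By Lemma 3, Algorithm 1 for that contract is a slotted rule that meets the hypothesis of Lemma 1. This proves attainability and the last two assertions.

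*(R) implies (12).* Define $\tilde r_k=G_k(u_S)$ on $S\setminus F$, $\tilde r_k=G_k(u_{S,F})$ on $F$, and $\tilde r_k=0$ elsewhere. Then $U(\tilde r)\ge u_S$ and $U(\tilde r^{[2]})\ge u_{S,F}$. The right side of (12) is $\tilde r\cdot t$.

*(12) implies (R).* Given $r$, take the scenario of Lemma 4, with $T_2=T_1$ if $m=1$. It suffices to show that the left side of (10) is non-positive. Let

$$S=\{k:t_k<T_{i(k)}\},\qquad F=\{k\in H:t_k<T_2-T_1\}.$$

The claim is immediate if $S$ is empty. Otherwise $(S,F)$ is one of the pairs in statement 3, and we define $\tilde r$ as above.

Bound the work counted in (10) by (2), using $u_S$ before time $T_1$ and $u_{S,F}$ afterwards. Only classes in $F$ have counted work after $T_1$. Since $u_{S,F}\le u_S$, the terms containing $I_k$ total at most

$$u_SC(T_1)+u_{S,F}\big(C(T_2)-C(T_1)\big)\le\kappa_1u_S+\Delta u_{S,F}.$$

The terms containing $G_k$ total

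$$T_1\sum_{k\in S}G_k(u_S)+(T_2-T_1)\sum_{k\in S\cap H}\tilde r_k-\tilde r\cdot t\ \le\ T_2-\tilde r\cdot t .$$

By (12), the counted work is at most $T_2$. ∎

**Corollary 1.** *If a contract with any number of tiers satisfies (R), then $(\xi t,c)$ is attainable, where $\xi=\sqrt{\kappa_m/\kappa_1}$.*

*Proof.* The left side of (R) equals $\int_0^\infty U\big((r_k1_{\{c_k>s\}})_k\big)\,ds$, so it is non-decreasing in $c$. Round each $c_k$ down to a value $c'_k\in\{\kappa_1,\xi\kappa_1\}$. Then $(\xi t,\xi c')$ has at most two tiers and satisfies (R), so it is attainable. Finally, $\xi c'_k\ge c_k$ for all $k$. ∎

## 5 NUMERICAL EXAMPLES

We first compare the optimal region with what fixed schedulers can achieve, and then show that (R) is not sufficient for three tiers. All numbers are evaluations of the formulas above. Service times are exponential with mean 1, and preemption is allowed. Thus $G_k(u)=\lambda_ku/(u-1)$ for $u>1$, and $u_S=1/(1-\sum_{k\in S}\lambda_k)$.

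### 5.1 Optimal versus Fixed Schedulers

Take two classes with $c_1\le c_2$, and put $\lambda=\lambda_1+\lambda_2$. By Theorem 1, the contract is attainable exactly when

$$\frac{c_1}{1-\lambda_1}\le t_1,\qquad\frac{c_2}{1-\lambda_2}\le t_2,\qquad\frac{c_1}{1-\lambda}\le\frac{\lambda_1t_1+\lambda_2t_2}{\lambda},\qquad\frac{c_1}{1-\lambda}+\frac{c_2-c_1}{1-\lambda_2}\le\frac{\lambda_1t_1}{\lambda}+t_2 .$$

The first three inequalities examine one probability level at a time. The fourth accounts for the service spent on class 1 before the scheduler learns that it may abandon that class. The smallest attainable common deadline $t_1=t_2$ is

$$t^*=\max\left\{\frac{c_1}{1-\lambda},\ \frac{c_2}{1-\lambda_2},\ \frac{\lambda}{\lambda+\lambda_1}\left(\frac{c_1}{1-\lambda}+\frac{c_2-c_1}{1-\lambda_2}\right)\right\}.$$

Call a scheduler *fixed* if it does not depend on $n$. Examples are static priority, and WFQ, DRR or LWDF with any fixed parameters.

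**Corollary 2.** *In this two-class system, a fixed scheduler that satisfies (1) with a common deadline needs that deadline to be at least*

$$t_{\rm fix}=\frac{\lambda}{(1-\lambda)(\lambda_1/c_1+\lambda_2/c_2)} .$$

*For given $c_1<c_2$, suitable arrival rates make $t_{\rm fix}/t^*$ arbitrarily close to $c_2/c_1$.*

*Proof.* For a fixed scheduler, we may replace $n$ by $n/c_k$ in the $k$-th condition of (1). So the scheduler attains the one-tier contract with deadlines $t_k/c_k$ and exponents 1. Inequality (12) with $S=\{1,2\}$ gives the bound.

Now put $\lambda_1=\varepsilon\lambda$ and let $\lambda\uparrow1$. Then $(1-\lambda)t^*\to c_1$ and $(1-\lambda)t_{\rm fix}\to(\varepsilon/c_1+(1-\varepsilon)/c_2)^{-1}$. Let $\varepsilon\downarrow0$. ∎

**Table 1.** Common deadlines for $(\lambda_1,\lambda_2)=(0.2,0.7)$, to one decimal place.

| $(c_1,c_2)$ | Optimal, $t^*$ | Lower bound for fixed schedulers, $t_{\rm fix}$ |
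|---|---|---|
| (3, 3) | 30.0 | 30.0 |
| (3, 5) | 30.0 | 43.5 |
| (3, 10) | 43.6 | 65.9 |
| (5, 10) | 54.5 | 81.8 |

The second row has the exponent ratio of $p_1=0.999$ and $p_2=0.99999$. To first order, the optimal scheduler gives class 2 the stronger guarantee with no increase in the deadline. Every fixed scheduler needs a deadline at least 45% longer.

### 5.2 Three Tiers

**Proposition 2.** *For arrival rates $(0.79,\,0.1,\,0.1)$, the contract*

$$t=(0.06,\ 10.06,\ 30.06),\qquad c=(0.003,\ 9.003,\ 27.003)$$

*satisfies (R) and is not attainable.*

*Proof.* Here (R) reads

$$0.003\,U(r)+9\,U(0,r_2,r_3)+18\,U(0,0,r_3)\le0.06(r_1+r_2+r_3)+10r_2+30r_3 .$$

Let $w=\min\{r_2,r_3\}$. The second term on the left is at most $10+2.5w$. Indeed, for $w\le1/2$ it is at most $9(1-w)/(0.9-w)=10+w/(0.9-w)$, and it never exceeds $9u_{\{2,3\}}=11.25$. It vanishes if $r_2+r_3<1$. The third term is 20 if $r_3\ge1$, and is zero otherwise.

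In each of the cases $r_3\ge1$, $r_3<1\le r_2+r_3$ and $r_2+r_3<1$, these two terms therefore total at most $10r_2+30r_3-7.5w$.

If $w\ge0.05$, the first term is at most $0.003\cdot100\le7.5w$. If $w<0.05$, then $U(r)\le0.95/(0.95-0.89)<20$, and $U(r)=0$ unless $r_1+r_2+r_3\ge1$. The first term is then at most $0.06(r_1+r_2+r_3)$. This proves (R).

Next we give two scenarios that have no causal schedule. In both, every class arrives at rate $\Lambda_k'(0.01)$ until the time $T_0$ at which the cost is $0.0029$. Since $\sum_kG_k(100)=1$, equality in (2) gives $\sum_kA_k(T_0)=T_0+0.29$. All classes then arrive at their mean rates until $T_1=T_0+t_1$.

Suppose a causal schedule exists. By (S3), the backlogs $x_k=A_k(T_1)-D_k(T_1)$ are the same in both scenarios. By (S2), $D_1(T_1)\ge A_1(T_0)$. Hence (S1) gives

$$x_2+x_3\ge0.29-t_1=0.23 .$$

The scenarios separate at $T_1$. In the first, class 2 alone is raised to rate $\Lambda_2'(0.9)$, for the time $\ell$ that adds 9 to the cost. All rates then return to their means. Since $G_2(10/9)=1$, this burst brings $\ell+10$ units of class-2 work. The total cost stays below $c_2$. So (S1) and (S2) at time $T_1+\ell+t_2$ give $x_2+\ell+10\le\ell+t_2$, that is, $x_2\le0.06$.

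The second scenario does the same with class 3 and added cost 27. It gives $x_3+30\le t_3$, that is, $x_3\le0.06$. These two bounds contradict $x_2+x_3\ge0.23$. By Proposition 1, the contract is not attainable. ∎

## 6 CONCLUSION

We determined, on the logarithmic scale, which percentile SLAs with at most two probability levels can be met in a light-tailed multi-class M/G/1 queue with service times known on arrival. The optimal scheduler protects a class for as long as the likelihood ratio of the current cycle stays within that class's allowance. It can meet deadlines much shorter than any fixed protocol can.

Three questions remain open. For three or more tiers, Proposition 1 characterizes the region only implicitly, and Proposition 2 shows that an explicit formula must account for branching futures. For non-preemptive service with unbounded service times, we have proved only that (R) is necessary. Finally, our results do not identify the subexponential factors in the violation probabilities. At a given $p_k$, these could be estimated by regenerative importance sampling in the manner of Guang et al. (2022).
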